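# TRIMMED HISTOGRAMS FOR RADON–NIKODYM DERIVATIVES: MEAN SQUARE ERROR WITHOUT SECOND MOMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We estimate at a point a $\beta$-Hölder Radon–Nikodym derivative between the means of two integrable random measures. The histogram is clipped to a known range, and the three heaviest observations in the cell are deleted. We bound its mean square error for every sample size and expand it under a Lindeberg type condition, extending a theorem of Oliveira. For pairs dominated by a stationary random measure whose mean is comparable to the reference mean, we determine the minimax risk up to constants. One estimator, which knows the constants of the class but not the dominating measure, attains it. A necessary and sufficient condition for the rate $n^{-2\beta/(2\beta+p)}$ follows. Without stationarity we determine the risk when $\beta\le1$ or the reference mean is known, and show that no single estimator attains it for all dominating measures.

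*AMS Subject Classification*: 62G05, 62G20, 60G57.
*Keywords*: Random measure; Histogram; Trimming; Minimax risk.

## 1 – Introduction

Densities, regression functions, thinning probabilities and marking functions can all be written as $\varphi=\frac{d\mu}{d\nu}$, where $\nu$ and $\mu$ are the means of random measures $\xi$ and $\eta$ on $\mathbb R^p$. Histograms based on independent copies of $(\xi,\eta)$ were studied by Jacob, Oliveira [9]. Oliveira [15, Theorem 3.3] expanded their pointwise mean square error and deduced the rate $n^{-2/(p+2)}$. Kernel estimates were treated by Bensaïd, Jacob [3].

Oliveira's theorem requires smooth densities for both means, a decomposition **(M)** of the second moment measures, and bounds on third and fourth moments. It also restricts the size of the cells and assumes an integrability property of the estimator itself. Condition **(M)** says that small cells fluctuate at most as they do for a Poisson process, and it excludes processes with infinite variance. For diffuse measures, on the other hand, the Poisson order can be far too pessimistic.

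Later work covers parts of this framework. For the ratio of two probability densities, Holzmann, Meister [8] obtain the minimax rate $n^{-2\beta/(2\beta+p)}$ by local polynomials, with smoothness imposed on the ratio only. Baraud, Birgé [2] estimate the intensity of a random measure under a global Hellinger type loss. Within one cell the histogram is a self-normalized mean, whose moments are bounded by Deligiannidis et al. [5] under moment conditions on the weights. To our knowledge, the best pointwise error for a general random measure has not been identified.

We describe this error through one norm, which is finite for every integrable variable.

- Theorem 3.1 bounds the mean square error of a trimmed histogram using first moments only. Polynomial fits of positive degree need a nondegeneracy condition on $\nu$ in the cell.
- Theorem 3.2 gives the exact expansion under a first moment Lindeberg condition, without **(M)** or densities. Corollary 3.3 recovers the expansion of [15] under weaker hypotheses and with an explicit bias term.
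- Theorem 3.5, the main result, concerns the pairs dominated by a given integrable random measure $\Lambda$, with $\nu\ge\kappa\,\mathrm E\Lambda$. It gives their minimax risk, for every $n$ and with constants independent of $\Lambda$, in three cases: $\Lambda$ stationary, $\beta\le1$, or $\kappa=1$. In the stationary case the same estimator works for every $\Lambda$.

Trimming changes the rate. We exhibit a mixed Poisson process on which every ordinary histogram with a deterministic cell has error at least $cn^{-1/(p+1)}$, while the trimmed one achieves $n^{-2/(p+2)}$.

Several ingredients come from elsewhere. Our norm is equivalent to $K(n)/n$, where $K$ is the function of Klass [10]. Deleting a fixed number of extreme terms is classical (Mori [14]). For optimality of trimmed means see Lugosi, Mendelson [12], and for distribution-dependent lower bounds on a scalar mean see Dang et al. [4]. The polynomial fit is that of [8], with a cell in place of a kernel. Our combination of scales is a variant of the methods of Lepskii [11] and Goldenshluger, Nemirovski [7]. Lower bounds by convex duality follow the ideas of Donoho, Liu [6] and Polyanskiy, Wu [16].

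## 2 – Auxiliary results

Let $B=[0,1]^p$ and let $\lambda$ be Lebesgue measure. The random measures $\xi,\eta$ on $B$ have finite means $\nu$ and $\mu=\varphi\nu$. We observe independent copies $(\xi_i,\eta_i)$, $i\le n$. Put $\chi=\xi+\eta$, and write $\xi(w)=\int w\,d\xi$ and $\mathrm E[X;F]=\mathrm E[X\mathbb 1_F]$.

Fix $\beta>0$, $m=\lceil\beta\rceil-1$ and $L\ge1$. Let $\mathcal H$ consist of the functions on $B$ whose partial derivatives of orders $0,\dots,m$ are bounded by $1$, those of order $m$ being $(\beta-m)$-Hölder with constant $1$. This set is convex, symmetric and compact in $C(B)$. Our smoothness assumption is

**(H)** $\varphi\ge0$ and $\varphi/L\in\mathcal H$.

For an integrable variable $X$ define
$$\|X\|_{(n)}=\sup\big\{\mathrm E[\psi|X|]:\ 0\le\psi\le1,\ \mathrm E\psi^2\le1/n\big\}.$$
We call such $\psi$ *admissible*. Conditional expectation preserves admissibility, so this norm depends only on the law of $X$. It is monotone in $|X|$. The choice $\psi=n^{-1/2}$ and Hölder's inequality give
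$$n^{-1/2}\,\mathrm E|X|\le\|X\|_{(n)}\le n^{1/q-1}\|X\|_q,\qquad1\le q\le2.\tag{1}$$

**Lemma 2.1.** *Let $X\ge0$ be integrable, $a>0$, and*
$$\Phi(a)=\mathrm E\Big[X\min\Big(1,\frac X{na}\Big)\Big]=\mathrm E[X;X>na]+\frac{\mathrm E[X^2;X\le na]}{na}.$$
*If $\|X\|_{(n)}\le a$, then $\Phi(a)\le a$. If $\Phi(a)\le Ka$, then $\|X\|_{(n)}\le(K+\sqrt K)a$.*

**Proof:** The variable $\psi=\min(1,X/(na))$ satisfies $\mathrm E\psi^2\le\Phi(a)/(na)$. If $\Phi(a)>a$, then $\psi\sqrt{a/\Phi(a)}$ is admissible, so $\|X\|_{(n)}\ge\sqrt{a\Phi(a)}>a$. For the second assertion, split $X$ at $na$ and apply (1), with $q=1$ to the large part and $q=2$ to the small part. ∎

**Lemma 2.2.** *Let $(V_i,Z_i)$, $i\le n$, be independent copies of $(V,Z)$, where $|Z|\le V$ and $\mathrm EV<\infty$. Let $R$ be the set of indices of the three largest $V_i$, with ties broken by index, or of all indices if $n\le3$. Then*
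$$\Big\|\frac1n\sum_{i\notin R}Z_i-\mathrm EZ\Big\|_4\le7\,\|V\|_{(n)}.$$

**Proof:** We may suppose $T=n\|V\|_{(n)}>0$. Put $Z'=Z\mathbb 1_{\{V\le T\}}$ and $U=V\mathbb 1_{\{V>T\}}$. By Lemma 2.1, $n\mathrm EZ'^2\le T^2$ and $n\mathrm EU\le T$. With $\Sigma=\sum_{i\notin R}U_i$,
$$\Big|\sum_{i\notin R}Z_i-n\mathrm EZ\Big|\le\Big|\sum_{i=1}^n(Z_i'-\mathrm EZ')\Big|+3T+T+\Sigma.$$
The centred summands are bounded by $2T$, so
$$\mathrm E\Big(\sum_{i=1}^n(Z_i'-\mathrm EZ')\Big)^4\le4T^2\,n\mathrm EZ'^2+3(n\mathrm EZ'^2)^2\le7T^4.\tag{2}$$
Removing at most three terms from $\sum_iU_i$ leaves at least $\Sigma$. Summing over one index at a time, we obtain
$$\Sigma^4\le\sum_{i,j,k,l\ \mathrm{distinct}}U_iU_jU_kU_l.$$
By independence, $\mathrm E\Sigma^4\le(n\mathrm EU)^4\le T^4$. The lemma follows since $7^{1/4}+5<7$. ∎

We now define the estimator. Let $I\subset B$ be a Borel set with $s\in I$ and $\nu(I)>0$. Put $Q_I=\nu(\cdot\cap I)/\nu(I)$, and let $\mathcal P_I$ be the space of restrictions to $I$ of polynomials of degree at most $m$. We shall assume

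**(N)** $\sup_I|P|\le\Gamma\|P\|_{L^2(Q_I)}$ for all $P\in\mathcal P_I$.

For $m=0$ this always holds, with $\Gamma=1$. If $I$ is a cube and $Q_I\ge\kappa\lambda/\lambda(I)$ on $I$, it holds with $\Gamma=C_{p,m}\kappa^{-1/2}$, by rescaling and equivalence of norms.

Choose $R$ as in Lemma 2.2, with $V_i=\chi_i(I)/\nu(I)$. Let $\widehat P\in\mathcal P_I$ solve
$$\sum_{i\notin R}\int_IP\widehat P\,d\xi_i=\sum_{i\notin R}\int_IP\,d\eta_i\qquad\text{for all }P\in\mathcal P_I,$$
and put $\widehat P=0$ unless there is exactly one solution. The *trimmed histogram* $\widehat\varphi_{n,I}(s)$ is the point of $[-2L,2L]$ nearest to $\widehat P(s)$. For $m=0$ it is the clipped quotient $\sum_{i\notin R}\eta_i(I)/\sum_{i\notin R}\xi_i(I)$.

Let $P_I$ be the projection of $\varphi$ on $\mathcal P_I$ in $L^2(Q_I)$. The error will be expressed through
$$b_I=P_I(s)-\varphi(s),\qquad\varepsilon_n(I)=\frac{\|\chi(I)\|_{(n)}}{\nu(I)}.$$
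For a stationary random measure $\Lambda$ on $\mathbb R^p$ with intensity $\iota\in(0,\infty)$ we put, similarly,
$$\Lambda_h=\Lambda([0,h]^p),\qquad e_n(h)=\frac{\|\Lambda_h\|_{(n)}}{\iota h^p}.$$
In this case uniform weights on a cube are nearly the best ones.

**Lemma 2.3.** *Let $\Lambda$ be stationary. If $w\ge0$ vanishes outside a translate $J$ of $[0,h]^p$ and $\iota\lambda(w)=1$, then $\|\Lambda(w)\|_{(n)}\ge2^{-p}e_n(h)$. Moreover,*
$$2^{-p}e_n(h)\le e_n(h')\le(h/h')^pe_n(h),\qquad0<h'\le h.\tag{3}$$

**Proof:** For $x\in J$ we have $\int_{[-h,h]^p}w(x-y)\,dy=1/\iota$. Hence
$$\Lambda(J)/\iota\le\int_{[-h,h]^p}\Lambda(w(\cdot-y))\,dy.$$
Multiply by an admissible $\psi$ and take expectations. Stationarity gives $\|\Lambda_h\|_{(n)}/\iota\le(2h)^p\|\Lambda(w)\|_{(n)}$. Taking $w$ constant on a cube of side $h'$ gives the first inequality in (3). The second follows from $\Lambda_{h'}\le\Lambda_h$. ∎

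We shall also use two published results.

**Lemma 2.4** (Maurer [13]). *If $X_1,\dots,X_k$ are independent copies of $X\ge0$, with $0<\mathrm EX^2<\infty$, then $\mathrm P(\sum X_i\le k\mathrm EX-t)\le\exp(-t^2/(2k\mathrm EX^2))$ for $t>0$.* ∎

**Theorem 2.5** (Sion [17]). *Let $\mathcal X,\mathcal Y$ be convex subsets of topological vector spaces, with $\mathcal X$ compact. If $F(x,y)$ is continuous and concave in $x$, and continuous and convex in $y$, then $\max_x\inf_yF=\inf_y\max_xF$.* ∎

## 3 – The convergence rates

We begin with a single cell and an arbitrary sample size.

**Theorem 3.1.** *Suppose* **(N)** *holds and $0\le\varphi\le L$ on $I$. There is a variable $N\ge0$ such that*
$$|\widehat\varphi_{n,I}(s)-\varphi(s)|\le|b_I|+N,\qquad\|N\|_4\le C\varepsilon_n(I),$$
*where $C$ depends only on $p,m,\Gamma,L$. In particular,*
$$\mathrm E\big[(\widehat\varphi_{n,I}(s)-\varphi(s))^2\big]\le\big(|b_I|+C\varepsilon_n(I)\big)^2.$$
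*Under* **(H)**, *$|b_I|\le C_0\Gamma L\operatorname{diam}(I)^\beta$, with $C_0=C_0(p,\beta)\ge1$.*

**Proof:** Let $\mathbf v$ be the column vector of an orthonormal basis of $\mathcal P_I$ in $L^2(Q_I)$. By **(N)**, $|\mathbf v|\le\Gamma$ and $|P_I|\le\Gamma L$ on $I$. Define
$$M=\frac1{n\nu(I)}\sum_{i\notin R}\int_I\mathbf v\mathbf v^{\top}d\xi_i,\qquad z=\frac1{n\nu(I)}\sum_{i\notin R}\int_I\mathbf v\,(d\eta_i-P_I\,d\xi_i).$$
Each entry is a trimmed mean of variables bounded by $\Gamma^2LV_i$. Without trimming, the expectations would be $\mathrm{Id}$ and $0$. By Lemma 2.2, the variable
$$N=2\Gamma|z|+8L\|M-\mathrm{Id}\|_{\rm op}$$
satisfies $\|N\|_4\le C\varepsilon_n(I)$.

If $\|M-\mathrm{Id}\|_{\rm op}\le1/2$, then
$$\widehat P(s)-P_I(s)=\mathbf v(s)^\top M^{-1}z,\tag{4}$$
which has modulus at most $2\Gamma|z|$. Otherwise $N\ge4L$. In both cases
$$|\widehat\varphi_{n,I}(s)-y|\le|P_I(s)-y|+N\qquad\text{for all }y\in[-2L,2L].\tag{5}$$
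Take $y=\varphi(s)$.

Finally, let $P$ be the Taylor polynomial of $\varphi$ at $s$ of degree $m$. Then $P_I-P$ is the projection of $\varphi-P$, so $|b_I|\le\Gamma\sup_I|\varphi-P|$. Taylor's formula concludes the proof. ∎

For example, if $\mathrm E\chi(I)^q\le K\nu(I)$ for some $q\in(1,2]$, then (1) gives $\varepsilon_n(I)\le K^{1/q}(n\nu(I))^{1/q-1}$.

The fourth moment bound on $N$ supplies the integrability that is assumed in [15], and so leads to an exact expansion. Consider cells $I_n\ni s$ with diameters $d_n\to0$. Write $P_n,b_n$ for $P_{I_n},b_{I_n}$. With $\mathbf v_n$ an orthonormal basis of $\mathcal P_{I_n}$, put
$$V_n=\frac{\chi(I_n)}{\nu(I_n)},\qquad Z_n=\frac1{\nu(I_n)}\int_{I_n}\mathbf v_n(s)^\top\mathbf v_n\,(d\eta-P_n\,d\xi).$$
For $m=0$, $Z_n=(\eta(I_n)-P_n\xi(I_n))/\nu(I_n)$, with $P_n=\mu(I_n)/\nu(I_n)$.

**Theorem 3.2.** *Suppose the $I_n$ satisfy* **(N)** *with a common $\Gamma$, that $0\le\varphi\le L$ on them, and that $\varphi$ is continuous at $s$. Let $\varepsilon_n(I_n)\le a_n\to0$ and assume*
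$$\mathrm E[V_n;V_n>\delta na_n]=o(a_n)\qquad\text{for every }\delta>0.\tag{6}$$
*Then*
$$\mathrm E\big[(\widehat\varphi_{n,I_n}(s)-\varphi(s))^2\big]=b_n^2+\frac1n\mathrm E[Z_n^2;V_n\le na_n]+o(b_n^2+a_n^2).$$

**Proof:** Choose $\delta_n\to0$ so slowly that $\mathrm E[V_n;V_n>\delta_nna_n]=o(\delta_na_n)$. By Markov's inequality, with probability tending to $1$ all $n$ copies of $V_n$ are at most $\delta_nna_n$.

Let $Z_n'=Z_n\mathbb 1_{\{V_n\le\delta_nna_n\}}$, and let $Y_n$ be the sample mean of the copies of $Z_n'-\mathrm EZ_n'$. Since $|Z_n|\le CV_n$ and $\mathrm EZ_n=0$, we have $\mathrm EZ_n'=o(a_n)$. On the event above, deleting three terms changes the sample mean of $Z_n$ by $O(\delta_na_n)$. The trimmed mean of $Z_n$ is $\mathbf v_n(s)^\top z$, so $\mathbf v_n(s)^\top z=Y_n+o_P(a_n)$.

We have $|b_n|\le\Gamma\sup_{I_n}|\varphi-\varphi(s)|\to0$, and both $z$ and $M-\mathrm{Id}$ are $O_P(a_n)$. Hence clipping is inactive with probability tending to $1$, and (4) gives
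$$\widehat\varphi_{n,I_n}(s)-P_n(s)-Y_n=o_P(a_n).$$
The left side is $O(a_n)$ in $L^4$. Indeed, (5) applies with $y=P_n(s)$ for large $n$, while Lemma 2.1 and the computation (2) give $\|Y_n\|_4=O(a_n)$. It is therefore $o(a_n)$ in $L^2$.

As $Y_n$ is centred, the mean square error equals $b_n^2+\mathrm EY_n^2+o(b_n^2+a_n^2)$. It remains to note that $\mathrm EY_n^2=n^{-1}\mathrm EZ_n'^2+o(a_n^2)$ and
$$\frac1n\mathrm E[Z_n^2;\delta_nna_n<V_n\le na_n]\le Ca_n\,\mathrm E[V_n;V_n>\delta_nna_n]=o(a_n^2).\qquad∎$$

To compare with [15], say that $\mathrm E(\zeta_1\otimes\zeta_2)$ satisfies **(M)** if it has a bounded density with respect to $\nu\otimes\nu$ off the diagonal, and a density $\gamma^{\zeta_1,\zeta_2}$ with respect to $\nu$ on the diagonal. We only ask that the latter be continuous at $s$. Let $\varphi_n(s)=\sum_i\eta_i(I_n)/\sum_i\xi_i(I_n)$ be the ordinary histogram, taken as $0$ if the denominator vanishes.

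**Corollary 3.3.** *Let $m=0$, $\lambda(I_n)=h_n^p$ and $nh_n^p\to\infty$. Suppose that $\nu$ has a density $f$, continuous and positive at $s$, that $\varphi$ is differentiable at $s$, and that $0\le\varphi\le L$ near $s$. Assume* **(M)** *for $\zeta_1,\zeta_2\in\{\xi,\eta\}$, and*
$$\mathrm E\big[\chi(I_n)^2;\ \chi(I_n)>\delta(nh_n^p)^{1/2}\big]=o(h_n^p)\qquad\text{for every }\delta>0.\tag{7}$$
*Then, with $c_n$ the centroid of $I_n$, the mean square error of $\widehat\varphi_{n,I_n}(s)$ is*
$$\langle\nabla\varphi(s),c_n-s\rangle^2+\frac{(\varphi^2\gamma^{\xi,\xi}-2\varphi\gamma^{\xi,\eta}+\gamma^{\eta,\eta})(s)}{nh_n^pf(s)}+o\Big(d_n^2+\frac1{nh_n^p}\Big).\tag{8}$$
*The same holds for $\varphi_n(s)$ if either $\xi$ is integer valued or $\log^+\mathrm E\varphi_n^4(s)=o(nh_n^p)$.*

**Proof:** Put $k_n=n\nu(I_n)\sim nh_n^pf(s)$. By **(M)**,
$$\mathrm E[\zeta_1(I_n)\zeta_2(I_n)]=\nu(I_n)\big(\gamma^{\zeta_1,\zeta_2}(s)+o(1)\big).$$
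So we may take $a_n=Ck_n^{-1/2}$, and $n^{-1}\mathrm EZ_n^2$ is the second term of (8) up to $o(a_n^2)$. Condition (7) reads $\mathrm E[V_n^2;V_n>\delta na_n]=o(na_n^2)$. This implies (6) and allows us to drop the truncation in Theorem 3.2. Also $b_n=\langle\nabla\varphi(s),c_n-s\rangle+o(d_n)$. This proves the first assertion.

Let $\overline Z$ be the untrimmed sample mean of $Z_n$, let $D_n=k_n^{-1}\sum_i\xi_i(I_n)$, and let $F_n=\{D_n\ge1/2\}$. On $F_n$ we have $\varphi_n(s)-P_n=\overline Z/D_n$. Splitting at $V_n=na_n$ and centring writes $\overline Z$ as a term $O(a_n)$ in $L^4$ plus a term $o(a_n)$ in $L^2$. Thus $(\overline Z/a_n)^2$ is uniformly integrable. Since $D_n\to1$ in probability,
$$\big\|(\varphi_n(s)-P_n)\mathbb 1_{F_n}-\overline Z\big\|_2=o(a_n).$$

It now suffices to show that $\mathrm E[1+\varphi_n^2(s);F_n^c]=o(1/k_n)$. By Lemma 2.4, for large $n$,
$$\mathrm P(F_n^c)\le\mathrm P\Big(\sum_{i\le n-2}\xi_i(I_n)<k_n/2\Big)\le e^{-ck_n}.$$
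Under the fourth moment assumption, the Cauchy–Schwarz inequality concludes. If $\xi$ is integer valued, then $\varphi_n(s)\le\sum_i\eta_i(I_n)$. In each term $\mathrm E[\eta_i(I_n)\eta_j(I_n);F_n^c]$, enlarge the event by omitting observations $i$ and $j$. Independence gives $\mathrm E[\varphi_n^2(s);F_n^c]=O(k_n^2e^{-ck_n})$. ∎

The corollary covers the setting of [15, Theorem 3.3], whose formula presupposes $f(s)>0$ and **(M)** for the mixed moment. Condition (4) there gives $\mathrm E\chi(I_n)^3=O(h_n^p)$, hence our (7). Conditions (5) and (6) there give $\mathrm E\varphi_n^4(s)\le h_n^{-4\alpha}+o(1)$ and $nh_n^{p+4\alpha}\to\infty$ for some $\alpha>0$, hence our logarithmic condition. The denominator $f^2(s)$ in [15] corresponds to diagonal densities taken with respect to $\lambda$, as in the proofs of that paper.

The best cell size depends on the unknown law through $\varepsilon_n$. We avoid estimating it as follows. From now on $I_k$, $k\ge0$, is a dyadic subcube of $B$ of side $2^{-k}$ containing $s$. Put
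$$t_k=C_0\Gamma Lp^{\beta/2}2^{-k\beta},\qquad k\ge-1.$$
Start from $y_{-1}=0$, and let $y_k$ be the point of $[y_{k-1}-2t_{k-1},\,y_{k-1}+2t_{k-1}]$ nearest to $\widehat\varphi_{n,I_k}(s)$. The steps are summable, so we may define $\varphi_n^*(s)=\lim_ky_k$.

**Theorem 3.4.** *Suppose* **(H)** *holds and all $I_k$ satisfy* **(N)** *with the same $\Gamma$. For every $n$,*
$$\mathrm E\big[(\varphi_n^*(s)-\varphi(s))^2\big]\le C\inf_{k\ge0}\Big(2^{-k\beta}+\max_{j\le k}\varepsilon_n(I_j)\Big)^2,$$
*where $C$ depends only on $p,\beta,\Gamma,L$.*

**Proof:** Theorem 3.1 gives $|\widehat\varphi_{n,I_k}(s)-\varphi(s)|\le t_k+N_k$, with $\|N_k\|_4\le C\varepsilon_n(I_k)$. We claim that
$$|y_k-\varphi(s)|\le\max\big\{t_k+N_k,\ |y_{k-1}-\varphi(s)|-2t_{k-1}\big\}.$$
This is clear if $y_k=\widehat\varphi_{n,I_k}(s)$. If $y_k=y_{k-1}+2t_{k-1}<\widehat\varphi_{n,I_k}(s)$, the first entry of the maximum bounds $y_k-\varphi(s)$ and the second bounds $\varphi(s)-y_k$. The remaining case is symmetric.

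Since $\varphi(s)\le2t_{-1}$, induction yields
$$|y_k-\varphi(s)|\le2t_k+\max_{j\le k}(N_j-t_j)_+.$$
Also $|\varphi_n^*(s)-y_k|\le Ct_k$ and $(N_j-t_j)_+^2\le N_j^4/t_j^2$. Writing $\bar\varepsilon_k=\max_{j\le k}\varepsilon_n(I_j)$ and summing a geometric series, we get for every $k$
$$\mathrm E\big[(\varphi_n^*(s)-\varphi(s))^2\big]\le C\big(4^{-k\beta}+4^{k\beta}\bar\varepsilon_k^{\,4}\big).\tag{9}$$

Let $\varrho=\inf_k(2^{-k\beta}+\bar\varepsilon_k)$, which is positive by (1). If $\varrho\ge1/2$, the result follows from the boundedness of $\varphi_n^*$. Otherwise let $k\ge1$ be the least index with $2^{-k\beta}\le2\varrho$. Then $2^{-k\beta}>2^{1-\beta}\varrho$. Any $k'$ with $2^{-k'\beta}+\bar\varepsilon_{k'}\le2\varrho$ satisfies $k'\ge k$, so $\bar\varepsilon_k\le2\varrho$. Insert this $k$ in (9). ∎

We turn to optimality. Fix $\kappa\in(0,1]$ and a random measure $\Lambda$ on $B$ with finite mean $\ell$, called the *envelope*. Let $\mathcal C(\Lambda)$ consist of the pairs $(\xi,\eta)$, together with a version $\varphi$ satisfying **(H)**, that can be coupled with $\Lambda$ so that
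$$\xi\le\Lambda,\qquad\eta\le\Lambda,\qquad\nu\ge\kappa\ell.$$
Every pair satisfying **(H)** belongs to such a class, with $\Lambda=\chi$ and $\kappa=1/(1+L)$. The minimax risk is
$$\mathcal R_n(\Lambda,s)=\inf_T\sup_{\mathcal C(\Lambda)}\mathrm E\big[(T-\varphi(s))^2\big],$$
where the estimator $T$ may depend on the law of $\Lambda$.

With $A_h=B\cap(s+[-h/2,h/2]^p)$, put
$$\mathcal E_n(h)=\inf\big\{\|\Lambda(w)\|_{(n)}:\ w\ge0,\ w=0\text{ off }A_h,\ \ell(w)=1\big\},$$
and $\mathcal E_n(h)=1$ if $\ell(A_h)=0$. Define
$$\rho_n=\inf_{0<h\le1}\big\{h^\beta+\mathcal E_n(h)\big\},\qquad\omega_n=\inf_{w\in L^1(\ell)}\Big\{\sup_{u\in\mathcal H}|u(s)-\ell(wu)|+\|\Lambda(|w|)\|_{(n)}\Big\}.$$

**Theorem 3.5.** *The following hold for all $n\ge1$ and $s\in B$, with constants depending only on $p,\beta,L,\kappa$.*

**(a)** *If $\Lambda$ is the restriction to $B$ of a stationary random measure with finite positive intensity, then*
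$$\mathcal R_n(\Lambda,s)\asymp r_n^2,\qquad r_n=\inf_{0<h\le1}\big\{h^\beta+e_n(h)\big\}.$$
*The upper bound is attained by $\varphi_n^*$ with $\Gamma=C_{p,m}\kappa^{-1/2}$, an estimator which does not depend on $\Lambda$.*

**(b)** *If $\beta\le1$, then $\mathcal R_n(\Lambda,s)\asymp\rho_n^2$ for every envelope.*

**(c)** *If $\kappa=1$, then $\omega_n^2/32\le\mathcal R_n(\Lambda,s)\le49L^2\omega_n^2$ for every envelope.*

**Proof:** We first show that, for all $\Lambda$, $\beta$ and $\kappa$,
$$\mathcal R_n(\Lambda,s)\ge\omega_n^2/32,\qquad\omega_n\ge c\rho_n.\tag{10}$$

Let $\Psi$ be the set of admissible $\sigma(\Lambda)$-measurable variables. It is convex and weak\* compact in $L^\infty$. Apply Theorem 2.5 with $\mathcal X=\mathcal H\times\Psi$, $\mathcal Y=L^1(\ell)$ and
$$F(u,\psi;w)=u(s)-\ell(wu)+\mathrm E[\psi\Lambda(|w|)].$$
As $\mathcal H$ is symmetric, $\inf_w\max_{u,\psi}F=\omega_n$. Hence there are $u\in\mathcal H$ and $\psi\in\Psi$ with $F(u,\psi;w)\ge\omega_n$ for all $w$. Taking $w=0$ gives $u(s)\ge\omega_n$.

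Let $g$ be the density of the measure $\mathrm E[\psi\Lambda(\cdot)]$ with respect to $\ell$. Replacing $w$ by $tw$ and letting $t\to\infty$ gives $\ell(wu)\le\ell(|w|g)$ for all $w$. So $|u|\le g$ $\ell$-almost everywhere. We may thus write $u=vg$ $\ell$-almost everywhere, with $|v|\le1$.

For $\theta\in\{0,1\}$, let $\mathrm P_\theta$ be the following law of $(\Lambda,S,U)$. The envelope has its given law, $S$ is a sign with $\mathrm E_\theta[S\mid\Lambda]=\theta\psi$, and $U$ is independent and uniform on $[0,1]$. Let $\xi=\Lambda$, and let $\eta$ be the restriction of $\Lambda$ to the random set $\{x:2U\le1+Sv(x)\}$. Then
$$\mathrm E_\theta\,\eta=\tfrac12(1+\theta vg)\,\ell=\varphi_\theta\,\ell,\qquad\varphi_\theta=\tfrac12(1+\theta u),$$
so both pairs belong to $\mathcal C(\Lambda)$.

For $n$ copies of $(\Lambda,S,U)$ the likelihood ratio is $\prod_i(1+S_i\psi_i)$. Its second moment under $\mathrm P_0$ is $(1+\mathrm E\psi^2)^n\le e$. If $T$ has mean square error at most $\tau^2$ under both laws, the Cauchy–Schwarz inequality gives
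$$\omega_n/2\le\mathrm E_1|T-\varphi_1(s)|+\mathrm E_1|T-\varphi_0(s)|\le(1+\sqrt e)\,\tau.$$
Since $4(1+\sqrt e)^2<32$, the first inequality in (10) follows.

For the second, note that $0<\rho_n\le1$ by (1). Choose $h$ with $h^\beta=\rho_n/2$, so that $\mathcal E_n(h)\ge h^\beta$. Fix a smooth $\Theta$ supported in $[-1/2,1/2]^p$, with $0\le\Theta\le1=\Theta(0)$. For a small $c_1=c_1(p,\beta)$, the function $u_h(x)=c_1h^\beta\Theta((x-s)/h)$ lies in $\mathcal H$. Let $w\in L^1(\ell)$. If $\ell(|w|\mathbb 1_{A_h})\le1/2$, then $u_h(s)-\ell(wu_h)\ge c_1h^\beta/2$. Otherwise $\|\Lambda(|w|)\|_{(n)}\ge\mathcal E_n(h)/2\ge h^\beta/2$.

This proves (10), and with it the lower bounds in (b) and (c). In the stationary case Lemma 2.3 gives $\rho_n\ge2^{-p}r_n$, hence the lower bound in (a).

For the upper bound in (a), we have $\kappa\iota\lambda\le\nu\le\iota\lambda$, so **(N)** holds on all the cubes $I_k$. Given $h\le1$, choose $k$ with $h/2<2^{-k}\le h$. By (3), for $j\le k$,
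$$\varepsilon_n(I_j)\le\frac2\kappa\,e_n(2^{-j})\le\frac{2^{p+1}}\kappa\,e_n(2^{-k})\le\frac{2^{2p+1}}\kappa\,e_n(h).$$
Theorem 3.4 now gives the bound $Cr_n^2$.

For (b), take $h$ and $w$ as in the definition of $\mathcal E_n(h)$. The pair $(w\xi,w\eta)$ has the same derivative $\varphi$, and $\nu(w)\ge\kappa$. Apply Theorem 3.1 to this pair, with $m=0$ and $I=A_h$. The mean square error is at most $C(h^\beta+\|\Lambda(w)\|_{(n)})^2$. If $\ell(A_h)=0$, the estimator $0$ has mean square error at most $L^2=L^2\mathcal E_n(h)^2$. Take the infimum over $w$ and $h$.

For (c), we have $\nu=\ell$. Given $w\in L^1(\ell)$, use the trimmed mean of Lemma 2.2 with $Z=\eta(w)$ and $V=\eta(|w|)$. Its distance in $L^2$ from $\varphi(s)$ is at most $|\ell(w\varphi)-\varphi(s)|+7\|\Lambda(|w|)\|_{(n)}$. Taking the supremum over the class and the infimum over $w$ finishes the proof. ∎

For a nonstationary envelope with $\beta>1$ and $\kappa<1$, we claim only the lower bounds (10). The two pairs used for these bounds are point processes whenever $\Lambda$ is one.

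We can now say exactly when the classical rate is available. The choice $\beta=1$ gives the rate of [15].

**Corollary 3.6.** *For a stationary envelope with finite positive intensity, $\mathcal R_n(\Lambda,s)=O(n^{-2\beta/(2\beta+p)})$ if and only if*
$$\mathrm E\big[\Lambda_h\min(\Lambda_h,h^{-\beta})\big]=O(h^p)\qquad\text{as }h\to0.\tag{11}$$

**Proof:** Multiplying $\Lambda$ by a constant affects neither statement, so let $\iota=1$. Put $h_n=n^{-1/(2\beta+p)}$ and $a_n=h_n^\beta$. If $r_n=O(a_n)$, there are $h_n'=O(h_n)$ with $e_n(h_n')=O(a_n)$, and (3) gives $e_n(h_n)=O(a_n)$. The converse is immediate.

Apply Lemma 2.1 to $X=\Lambda_{h_n}/h_n^p$, noting that $\Phi(a)\le K\Phi(Ka)$ for $K\ge1$. It shows that $e_n(h_n)=O(a_n)$ if and only if $\Phi(a_n)=O(a_n)$. Since $na_nh_n^p=h_n^{-\beta}$,
$$\Phi(a_n)/a_n=h_n^{-p}\,\mathrm E\big[\Lambda_{h_n}\min(\Lambda_{h_n},h_n^{-\beta})\big].$$
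Boundedness of this expression is (11) along $(h_n)$. It extends to all small $h$ because $\Lambda_h$ increases with $h$ and $h_n\le2h_{n+1}$. ∎

The estimators in (b) and (c) use the law of the envelope. Without stationarity this cannot be avoided.

**Proposition 3.7.** *For every $n$, $s$ and estimator $T$, there are an envelope $\Lambda$ and a pair in $\mathcal C(\Lambda)$ such that*
$$\mathcal R_n(\Lambda,s)\le Cn^{-2\beta/(2\beta+p)},\qquad\mathrm E\big[(T-\varphi(s))^2\big]\ge1/72,$$
*where $C$ depends only on $p,\beta,L,\kappa$.*

**Proof:** Divide $B$ into $J=4n^2$ slabs of equal volume, and let $j:B\to\{1,\dots,J\}$ be constant on each slab. Let $X$ be uniform on $B$ and let $S$ be an independent fair $0$–$1$ variable. For $\theta\in\{0,1\}$ put
$$K=2j(X)+\theta+S,\qquad\xi=\Lambda=2^K\delta_X,\qquad\eta=\mathbb 1_{\{K\text{ odd}\}}\,\xi.$$
Then $\varphi\equiv2/3$ for $\theta=0$, and $\varphi\equiv1/3$ for $\theta=1$.

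Multiplying all measures by the function $2^{-2j(x)-\theta}$ preserves $\varphi$ and turns the envelope into $2^S\delta_X$. Theorem 3.1 and (1), on a cube of side $n^{-1/(2\beta+p)}$, then give the first inequality.

Now draw the values of $j$ independently and uniformly. With probability at least $1-n^2/J$, the points $X_i$ lie in different slabs. Given such points, the $K_i$ are independent and uniform on $\{2+\theta,\dots,2J+1+\theta\}$. The two mixture laws of the sample are therefore at total variation distance at most $n^2/J+n/(2J)\le1/2$. Since $(T-\frac13)^2+(T-\frac23)^2\ge\frac1{18}$, the two average risks add up to at least $1/36$. Some choice of $\theta$ and $j$ thus has risk at least $1/72$. ∎

We finish by computing the risk for three stationary envelopes that violate **(M)**. Below, $W$ satisfies $\mathrm P(W>t)=t^{-q}$ for $t\ge1$, where $1<q<2$, and $\alpha=1-1/q$.

**1.** *Mixed Poisson processes.* Given $W$, let $\Lambda$ be a Poisson process with intensity $W$. Splitting $W$ at $n^{1/q}$ gives $\|W\|_{(n)}\le Cn^{-\alpha}$. Also $\mathrm E(\Lambda_h/h^p-W)^2=\mathrm EW/h^p$. Hence $e_n(h)\le C(n^{-\alpha}+(nh^p)^{-1/2})$. The admissible variables
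$$\mathbb 1_{\{W>n^{1/q}\}}\qquad\text{and}\qquad\min\big(1,(nh^p\mathrm EW)^{-1/2}\big)\mathbb 1_{\{\Lambda_h>0\}}$$
give the matching lower bound when $nh^p\ge1$, and $e_n(h)\ge c$ otherwise. Therefore
$$\mathcal R_n\asymp n^{-2\beta/(2\beta+p)}+n^{-2\alpha}.$$

Compare the ordinary histogram, for $\xi=\Lambda$ and $\eta=S\Lambda$ with $S$ an independent fair $0$–$1$ variable, on a deterministic cell $I$ of volume $t$. If $nt\le1$, the cell is empty with probability at least $e^{-\mathrm EW}$, and the error is then $1/2$. If $nt>1$, the mean square error is at least
$$\frac n4\,\mathrm E\Big[\frac{\xi_1(I)^2}{(\sum_i\xi_i(I))^2};\ \xi_1(I)\ge\frac{nt}2,\ \sum_{i>1}\xi_i(I)\le2nt\,\mathrm EW\Big]\ge cn\,\mathrm P(W>n)=cn^{1-q},$$
by the Paley–Zygmund and Markov inequalities. For $\beta=1$ and $q=(p+2)/(p+1)$ this is $cn^{-1/(p+1)}$, whereas trimming gives $O(n^{-2/(p+2)})$.

**2.** *Weighted flats.* Let $0\le d<p$ and $\Lambda=\sum_jW_j\,\delta_{X_j}\otimes\lambda_d$. Here $(X_j)$ is a unit Poisson process on $\mathbb R^{p-d}$, the $W_j$ are independent copies of $W$, and $\lambda_d$ is Lebesgue measure on $\mathbb R^d$. Put $t=h^{p-d}$.

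If $nt\le1$, then $\mathbb 1_{\{\Lambda_h>0\}}$ is admissible and $e_n(h)=1$. Otherwise split the weights at $z=(nt)^{1/q}$. By (1),
$$e_n(h)\le C\Big(\mathrm E[W;W>z]+n^{-1/2}+\big(\mathrm E[W^2;W\le z]/(nt)\big)^{1/2}\Big)\le C'(nt)^{-\alpha}.$$
The indicator that a flat of weight above $z$ meets the cube is admissible, and gives the reverse inequality. Thus
$$\mathcal R_n\asymp n^{-2\beta\alpha/(\beta+\alpha(p-d))}.$$

**3.** *Lognormal chaos.* Let $p=1$ and $2\beta<\sigma^2<1$. The stationary lognormal measure of Bacry, Muzy [1] satisfies $\mathrm E\Lambda_1=1$, $\mathrm E\Lambda_1^2<\infty$ and, for $h=e^{-t}\le1$,
$$\Lambda_h/h\overset{d}{=}e^{\sigma\sqrt t\,G-\sigma^2t/2}\,\Lambda_1,$$
with $G$ standard normal and independent of $\Lambda_1$. Put $t_n=2\log n/(\sigma+\sqrt{2\beta})^2$.

Inequality (1) with exponent $1+\sqrt{2\beta}/\sigma$ gives $e_n(e^{-t_n})\le Ce^{-\beta t_n}$. For $t\ge t_n$, the admissible variable $\mathbb 1_{\{G>\sqrt{2\log n}\}}$ gives
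$$e_n(e^{-t})\ge\mathrm P\big(G>\sqrt{2\beta t_n}\big)=e^{-\beta t_n(1+o(1))}.$$
Therefore
$$\mathcal R_n=n^{-4\beta/(\sigma+\sqrt{2\beta})^2+o(1)}.$$
Although second moments exist here, this rate is strictly faster than the rate $n^{-2\beta/(2\beta+\sigma^2)}$ obtained by balancing squared bias against variance.
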